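# The Price of Polynomial Time in Multiple-arm Identification with Full-bandit Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many samples a polynomial-time algorithm needs to find an $\varepsilon$-optimal set of $k$ out of $n$ arms when each pull reveals only the total reward of $k$ arms. Kuroki et al. gave polynomial-time algorithms for this problem and asked for a lower bound on all such algorithms. We prove one in their model, with every $k$-subset available and adaptive sampling allowed. If one-way functions exist, there are instances on which every polynomial-time $(\varepsilon,\delta)$-PAC algorithm needs $\Omega(k^2\varepsilon^{-2}\log(1/\delta))$ samples. Without the time limit, $O(\varepsilon^{-1}\log(1/\delta))$ samples suffice on these instances once $\varepsilon$ and $\delta$ are small. The ratio $k^2/\varepsilon$ is tight: at high confidence, a polynomial-time algorithm is within this factor of the optimum on every instance whose means lie in the middle half of the reward range. Under the learning with errors assumption, the quadratic loss in $1/\varepsilon$ already occurs at constant $\delta$ when the noise consists of Bernoulli variables with random scales.

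## 1 Introduction

In *pure exploration* for multi-armed bandits, an agent samples unknown reward distributions until she can name a nearly optimal action with prescribed confidence [6, 10]. In *multiple-arm identification*, an action is a set of $k$ arms, called a super-arm. Under *full-bandit feedback*, the agent pulls a whole super-arm and sees only the sum of its rewards, as when an employer can evaluate a team but not its members.

Kuroki, Xu, Miyauchi, Honda and Sugiyama [11] studied this problem for arbitrary bounded reward distributions. They observed that linear bandit algorithms require an NP-hard confidence ellipsoid maximization, and obtained a polynomial-time algorithm by approximating it. They left open a lower bound for PAC algorithms that run in polynomial time. Du, Kuroki and Chen [5] repeated the question for general decision classes.

Later work has not separated polynomial-time algorithms from unrestricted ones. Rejwan and Mansour [18] avoided the ellipsoid maximization by using Hadamard designs. Their lower bound is information-theoretic, as is the minimax bound of Maiti, Xu and Jamieson [14] for subsets of fixed size. For Gaussian semi-bandits, Tzeng et al. [20] showed that polynomial time is compatible with asymptotic instance optimality. Brukhim et al. [3] proved computational hardness for a specially constructed class of reward functions, which does not cover the present problem.

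We show that a gap exists and that it comes from the noise. An arm with almost no variance can be evaluated to accuracy $\varepsilon$ from about $1/\varepsilon$ direct observations, a fact used by variance-dependent algorithms [12]. Under full-bandit feedback, such an arm may have to be pulled together with noisy teammates. An unrestricted algorithm can sometimes certify that all the noise comes from the teammates, while a polynomial-time algorithm cannot.

**Our Contribution.** Let $K=\binom nk$.

(i) We give a test, based only on observed sums, which certifies that a group of arms is almost noiseless. It leads to an algorithm that is PAC on all instances and has sample complexity linear in $1/\varepsilon$ on our hard instances (Theorem 1).

(ii) Assuming one-way functions, we prove that polynomial-time algorithms need $\Omega(k^2\varepsilon^{-2}\log(1/\delta))$ samples on some of these instances (Theorem 2). Assuming learning with errors, we prove a similar bound when every reward takes at most two values (Theorem 3). Both bounds hold even if the algorithm receives the true instance as an untrusted hint.

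(iii) We prove a matching upper bound on the ratio (Theorem 4). For $\varepsilon\le 1/n$ and $\delta\le\varepsilon/K$, polynomial time therefore costs a factor $\Theta(k^2/\varepsilon)$ (Corollary 1).

To our knowledge, these are the first computational sample complexity lower bounds for this problem. The use of cryptography for such separations goes back to Decatur, Goldreich and Ron [4] and Servedio [19]. Pseudorandomness of subset sums was studied by Impagliazzo and Naor [8]. Two further difficulties arise here. The fast algorithm must stay correct on arbitrary bounded distributions. The lower bound must handle real-valued sums over subsets that the agent chooses after seeing the scales. All proofs are in Appendix A.

## 2 Preliminaries

**Problem definition.** Throughout, $4\le k\le n/2$ and $0<\varepsilon,\delta\le 1/100$. An *instance* $\phi=(\phi_1,\dots,\phi_n)$ consists of distributions on $[-1,1]$ with means $\theta(1),\dots,\theta(n)$. For a vector $x$ and a set $S$, write $x(S)=\sum_{e\in S}x(e)$. In each round the agent chooses a $k$-subset $M$ and observes $X(M)$. The rewards $X(e)\sim\phi_e$ are independent across arms and rounds. We denote the law of $X(M)$ by $\phi_M$.

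A super-arm $M$ is *$\varepsilon$-optimal* if $\theta(M)\ge\max_{M'}\theta(M')-\varepsilon$. An algorithm is *$(\varepsilon,\delta)$-PAC* if, on every instance, it outputs a super-arm that is not $\varepsilon$-optimal with probability at most $\delta$. For an algorithm $\mathcal A$ with stopping time $\tau$, define
$$T(\mathcal A,\phi)=\min\{t:\Pr_\phi[\tau\le t]>1/2\}.$$
Since $\mathbb E\tau\ge T(\mathcal A,\phi)/2$, our lower bounds also hold in expectation. Let $T^*(\phi)$ be the minimum of $T(\mathcal A,\phi)$ over all $(\varepsilon,\delta)$-PAC algorithms.

Our instances belong to the model of [11] with noise bound $R=2$, so our lower bounds apply there. Our algorithms are also PAC in that model after a change of constants, since their correctness uses only the length of each reward's range.

**Technical tools.** The following routines use the Hadamard design of Rejwan and Mansour [18].

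**Lemma 1.** *For every $S\subseteq[n]$ with $|S|\ge k$, there are polynomial-time routines with the following guarantees, each holding with probability at least $1-\delta$.*

- *For $\gamma\le1$, $\mathtt{Diff}(S,\gamma,\delta)$ uses $O(|S|\gamma^{-2}\log(n/\delta))$ pulls. It returns $\widehat\theta$ such that $\widehat\theta(e)-\widehat\theta(e')$ is within $\gamma$ of $\theta(e)-\theta(e')$ for all $e,e'\in S$.*
- *$\mathtt{Top}(S,\varepsilon,\delta)$ uses $O(|S|k\varepsilon^{-2}\log(K/\delta))$ pulls. It returns a super-arm that is $\varepsilon$-optimal among those contained in $S$.*

For nonnegative functions on a finite set, let $h(f,g)=\|\sqrt f-\sqrt g\|_2$. This is a metric, $h^2$ is jointly convex, and $h^2(f,g)\le\|f-g\|_1$. If distributions $P,P'$ satisfy $P'\ge\pi_0P$ pointwise with $\pi_0>0$, then [2]
$$\mathrm{KL}(P\|P')\le(2+\log(1/\pi_0))\,h^2(P,P').\tag{1}$$
We also use the Fejér–Riesz theorem: a trigonometric polynomial of degree $D$ that is nonnegative on $\mathbb R$ has the form $|\sum_{l=0}^Da_le^{ilx}|^2$.

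**Computational hardness.** In Theorems 2 and 3 and Corollary 1, $n\to\infty$ and $k,\varepsilon,\delta$ are functions of $n$, with $1/\varepsilon$ and $\log(1/\delta)$ polynomially bounded. An algorithm is *polynomial-time* if, on rational rewards, its first $t$ rounds take time polynomial in $n$, $t$ and the bit length of the observations. It may be randomized and non-uniform. It may also receive a *hint* of polynomial length, but must be PAC whatever the hint says.

Two distributions are *indistinguishable* if polynomial-size circuits tell them apart with negligible advantage. One-way functions are likewise assumed secure against polynomial-size circuits. Theorem 3 uses the following assumption. With $\chi$ a truncated discrete Gaussian, it is the learning with errors assumption [17] for a quasi-polynomial modulus.

**Assumption (LWE).** Let $q=2^{\lceil\log_2r\rceil^3}$. There is an efficiently samplable distribution $\chi$ on the integers in $[-r^2,r^2]$ such that, for every $d=\mathrm{poly}(r)$, the pair $(\mathbf A,\mathbf{As}+\mathbf e\bmod q)$ is indistinguishable from uniform. Here $\mathbf A\in\mathbb Z_q^{d\times r}$ and $\mathbf s\in\mathbb Z_q^r$ are uniform and $\mathbf e\sim\chi^d$.

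## 3 Support Verification

This section gives the algorithm that polynomial time cannot match. Put $m=\lfloor k/4\rfloor$. Call a pair $(A,B)$ of finite sets of reals *separating* if
$$(A-A)\cap(B-B)=\{0\}.$$
Suppose a group of arms is pulled with two different teams, and the totals fall in $A$ and $B$ respectively. A fluctuation of the group would then have to lie in both difference sets. The next lemma makes this quantitative, with no loss in the size of the group.

**Lemma 2.** *Let $H,C,L_0$ be disjoint sets of arms with $|C|=2m$, and let $J$ be a uniformly random $m$-subset of $C$, independent of $X$. Let $(A,B)$ be separating and $p<1/16$. If*
$$\Pr[X(H\cup J)\notin A]\le p\quad\text{and}\quad\Pr[X(L_0\cup J)\notin B]\le p,$$
*then $|\theta(J_1)-\theta(J_2)|\le64p$ for all $m$-subsets $J_1,J_2$ of $C$.*

Algorithm 1 first guesses an answer and then verifies it, as in Karnin [9]. Only Step 3 can take superpolynomial time.

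> **Algorithm 1: Support verification ($\mathtt{SV}$)**
>
> **Input:** $\varepsilon$, $\delta$, and a finite nonempty list $\mathcal L$ of separating pairs.
>
> 1. Run $\mathtt{Diff}([n],1/10,\delta/3)$ and sort the arms by decreasing estimate. Let $H$ be the first $k-m$ arms, $C$ the next $2m$, and $L$ the rest. Let $L_0$ be the $k-m$ arms of $L$ with the smallest indices. If the estimated gap between $H$ and $C$, or between $C$ and $L$, is at most $1/10$, go to Step 4.
> 2. Pull $H\cup J$ and $L_0\cup J$, each $\lceil64\varepsilon^{-1}\log(3|\mathcal L|/\delta)\rceil$ times. Use a fresh uniform $m$-subset $J\subset C$ for every pull.
> 3. If some $(A,B)\in\mathcal L$ has all observations of the first kind in $A$ and all of the second kind in $B$, return $H\cup J$ for any $m$-subset $J\subset C$.
> 4. Return $\mathtt{Top}([n],\varepsilon,\delta/3)$.

Call an instance *separated* if its arms split into sets $H,C,L$ of the above sizes such that:

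- every arm of $C$ always has reward $0$;
- the means are at least $1/4$ on $H$ and at most $-1/4$ on $L$;
- the supports of $X(H)$ and $X(L_0)$ form a separating pair.

**Theorem 1.** *For every list $\mathcal L$, $\mathtt{SV}$ is $(\varepsilon,\delta)$-PAC. On a separated instance whose pair belongs to $\mathcal L$, with probability at least $1-\delta$ the number of samples is*
$$O\Big(n\log\frac n\delta+\frac1\varepsilon\log\frac{|\mathcal L|}{\delta}\Big).$$

With semi-bandit feedback the enumeration is unnecessary, because the arms of $C$ can be observed directly. With full-bandit feedback, every pull includes at least $k/2$ arms outside $C$.

## 4 Main Lower Bounds

Both lower bounds replace a separated instance by an indistinguishable one whose noise hides small changes of the means on $C$.

**General bounded rewards.** In our first construction, each noisy arm draws a smoothly distributed value and writes a commitment to that value [15] in its low-order digits.

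**Theorem 2.** *Assume that one-way functions exist. There are separated instances $\phi$, with means in $[-1/2,1/2]$ and rewards samplable in expected polynomial time from a polynomial-size description, such that the following hold.*

*(a) With one fixed list, $\mathtt{SV}$ uses $O(n\log(n/\delta)+\varepsilon^{-1}\log(K/\delta))$ samples with probability at least $1-\delta$, on every relabeling of the arms of $\phi$.*

*(b) Every polynomial-time $(\varepsilon,\delta)$-PAC algorithm $\mathcal A$, even with the description of $\phi$ as a hint, satisfies*
$$T(\mathcal A,\phi)=\Omega\Big(\frac{k^2}{\varepsilon^2}\log\frac1\delta\Big).$$

For $n=2k$ and $\delta\le1/K$, the bound in (b) has the same order as the cost of $\mathtt{Top}([n],\varepsilon,\delta)$. For polynomial-time algorithms these instances are thus as hard as the worst case.

**Scaled Bernoulli rewards.** The gap does not require cryptographic objects inside the rewards. Let $n=2k$, so that $|H|=|L|=k-m$. Split each of $H$ and $L$ into $N$ groups whose sizes differ by at most one, and let $j(e)\in[2N]$ be the group of arm $e$. For $w\in[0,1)^{2N}$, define the instance $\phi^w$ by
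$$X(e)=\begin{cases}\ \ \,1/3+w_{j(e)}(b_e-1/2),&e\in H,\\ \ \ \,0,&e\in C,\\-1/3+w_{j(e)}(b_e-1/2),&e\in L,\end{cases}$$
where the $b_e$ are independent fair bits.

**Theorem 3.** *Assume LWE. Fix $\eta\in(0,1)$, and let $n=2k$ and $k^\eta\le N\le k-m$. There is $\beta=\Theta(N\log k)$ such that the following hold when the $w_j$ are independent uniform $\beta$-bit numbers in $[0,1)$.*

*(a) There is a list, independent of $w$ and of the labeling of the arms, such that for a $1-o(1)$ fraction of $w$, with probability at least $1-\delta$, the number of samples of $\mathtt{SV}$ is*
$$O\Big(n\log\frac n\delta+\frac{N^2\log k+\log(1/\delta)}{\varepsilon}\Big).$$

*(b) For every polynomial-time $(\varepsilon,\delta)$-PAC algorithm $\mathcal A$, even with hint $w$, a $1-o(1)$ fraction of $w$ satisfy*
$$T(\mathcal A,\phi^w)=\Omega\Big(\frac{k^2}{N\varepsilon^2}\log\frac1\delta\Big).$$

Taking $N=k-m$ gives every noisy arm its own random scale, and the dependence on $\varepsilon$ is still $\varepsilon^{-1}$ against $\varepsilon^{-2}$. Taking $N=\lceil k^\eta\rceil$, $\varepsilon=1/k$ and $\delta=1/100$ gives $O(k^{1+2\eta}\log k)$ against $\Omega(k^{4-\eta})$.

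The proof replaces $w$ by pseudorandom scales whose subset sums are determined by elements of a small group. A Fourier argument then shows that the total reward is smooth for all super-arms simultaneously.

## 5 Tightness

We next show that the gap in Theorem 2 cannot be enlarged. The algorithm is a standard elimination scheme [6, 18]. We compare it with $T^*(\phi)$, which depends on the entire reward distributions.

> **Algorithm 2: Elimination ($\mathtt{ELIM}$)**
>
> 1. Set $S\leftarrow[n]$ and $\ell_0\leftarrow\lceil\log_2(1/\varepsilon)\rceil$.
> 2. For $\ell=1,\dots,\ell_0$, run $\mathtt{Diff}(S,2^{-\ell-1},\delta/(2\ell_0))$. Remove from $S$ every arm whose estimate is more than $2^{-\ell-1}$ below the $k$-th largest estimate. If $|S|=k$, return $S$.
> 3. Return $\mathtt{Top}(S,\varepsilon,\delta/2)$.

**Theorem 4.** *$\mathtt{ELIM}$ is a polynomial-time $(\varepsilon,\delta)$-PAC algorithm. If $\delta\le\varepsilon/K$ and all means of $\phi$ lie in $[-1/2,1/2]$, then with probability at least $1-\delta$ it uses $O(k^2/\varepsilon)\cdot T^*(\phi)$ samples.*

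Define the *price* of $\mathcal A$ as the supremum of $T(\mathcal A,\phi)/T^*(\phi)$ over instances with means in $[-1/2,1/2]$. If $\varepsilon\le1/n$ and $\delta\le\varepsilon/K$, the bound in Theorem 2(a) is $O(\varepsilon^{-1}\log(1/\delta))$. Theorems 2 and 4 therefore give the following.

**Corollary 1.** *Assume that one-way functions exist, $\varepsilon\le1/n$ and $\delta\le\varepsilon/K$. Every polynomial-time $(\varepsilon,\delta)$-PAC algorithm has price $\Omega(k^2/\varepsilon)$, and $\mathtt{ELIM}$ has price $O(k^2/\varepsilon)$.*

## 6 Conclusion

Under standard cryptographic assumptions, the worst-case guarantees of [11] cannot be upgraded to instance optimality in polynomial time. At high accuracy and confidence, the best possible factor is $\Theta(k^2/\varepsilon)$. The separation is instance-wise and uses exact observations of rewards with many digits. It makes no claim about Gaussian noise of known variance, $\{0,1\}$-valued rewards, or the limit $\delta\to0$ on a fixed instance. It remains open whether the factor $N$ in Theorem 3(b) can be removed, and how few digits suffice for a gap.

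## A Proofs

We write $\mathrm{kl}$ for binary relative entropy. For real $x$, $\|x\|$ is the distance from $x$ to the nearest integer.

### A.1 Proof of Lemma 1

For the purpose of estimation, enlarge $S$ so that $|S|\ge2k$. This at most doubles its size. Let $d$ be the power of two in $(k/2,k]$. Fix $S_0\subset S$ of size $d$, and cover $S\setminus S_0$ by at most $|S|/d$ of its $d$-subsets $S_1,S_2,\dots$. Assign each $e\in S$ to one index $j\ge1$ with $e\in S_0\cup S_j$.

For each $j$, take a Hadamard matrix of order $2d$ with constant first row, and index its columns by $S_0\cup S_j$. Fix $k-d$ padding arms outside $S_0\cup S_j$. For each nonconstant row $v$, pull the arms with $v(e)=1$ together with the padding $s$ times. Do the same for the arms with $v(e)=-1$. The difference $Y_v$ of the two averages has mean $\langle v,\theta\rangle$ and sub-Gaussian variance proxy $2k/s$. In total this uses at most $4s|S|$ pulls.

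For $e$ assigned to $j$, put $z_e=\mathbf 1_e-\mathbf 1_{S_0}/d$ and
$$\widehat\theta(e)=\frac1{2d}\sum_v\langle z_e,v\rangle Y_v,$$
summing over the nonconstant rows for $j$. Since $z_e$ has coordinate sum zero, $\mathbb E\widehat\theta(e)=\theta(e)-\theta(S_0)/d$.

If $y$ is supported on the arms assigned to $j$, then $z=\sum_ey_ez_e$ satisfies $\|z\|_2\le(1+\sqrt2)\|y\|_2$. So $\langle y,\widehat\theta\rangle$ has variance proxy $k\|z\|_2^2/(ds)\le12\|y\|_2^2/s$. Different indices $j$ use independent samples. Hence, for every $y$ with coordinate sum zero, $\langle y,\widehat\theta-\theta\rangle$ is centered with variance proxy $12\|y\|_2^2/s$.

For $\mathtt{Diff}$, take $s=\Theta(\gamma^{-2}\log(n/\delta))$ and a union bound over pairs of arms. For $\mathtt{Top}$, take $s=\Theta(k\varepsilon^{-2}\log(K/\delta))$ and a union bound over pairs of super-arms, and return the $k$ arms of the original set with the largest estimates. ∎

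### A.2 Proof of Theorem 1

*Proof of Lemma 2.* Draw $X$ and $J$ independently. If $X$ is constant on $C$, put $J'=J$. Otherwise, let $(i,j)$ be the first pair in $C$ with $X(i)\ne X(j)$, and let $J'$ be the image of $J$ under the transposition of $i$ and $j$. Given $X$, the set $J'$ is uniform, so $(X,J')$ has the same law as $(X,J)$.

With probability at least $1-4p$, both $X(H\cup J)$ and $X(H\cup J')$ lie in $A$, and both $X(L_0\cup J)$ and $X(L_0\cup J')$ lie in $B$. In that case
$$X(J)-X(J')\in(A-A)\cap(B-B)=\{0\}.$$
Given any $X$ that is not constant on $C$, the set $J$ contains exactly one of $i,j$ with probability $m/(2m-1)\ge1/2$, and then $X(J)\ne X(J')$. So $X$ is constant on $C$ with probability at least $1-8p$.

Fix $i_0\in C$ and condition on $X(i_0)$. By independence, there is $x\in[-1,1]$ such that the numbers $p_i=\Pr[X(i)\ne x]$ satisfy $\prod_{i\in C\setminus\{i_0\}}(1-p_i)\ge1-8p$. Therefore
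$$\sum_{i\in C\setminus\{i_0\}}p_i\le-\log(1-8p)\le16p.$$
Considering the event that only $X(i_0)$ differs from $x$ gives $p_{i_0}(1-8p)\le8p$, so $p_{i_0}\le16p$. Hence $\sum_{i\in C}|\theta(i)-x|\le2\sum_{i\in C}p_i\le64p$, which implies the claim. ∎

*Proof of Theorem 1.* Put $p=\varepsilon/64$. Each of $\mathtt{Diff}$ and $\mathtt{Top}$ fails with probability at most $\delta/3$. Given Step 1, a pair that violates the hypothesis of Lemma 2 passes Step 3 with probability at most $\delta/(3|\mathcal L|)$. With probability at least $1-\delta$, none of these events occurs.

An output of Step 4 is then correct. If Step 3 gives the output, the gap test in Step 1 implies that all means in $H$ exceed all means in $C$, which exceed all means in $L$. An optimal super-arm therefore has the form $H\cup J^*$ with $J^*\subset C$. By Lemma 2, the output is $\varepsilon$-optimal.

On a separated instance, a successful call to $\mathtt{Diff}$ recovers $H,C,L$ with estimated gaps at least $1/4-1/10>1/10$. The pair of the instance then passes Step 3 with certainty. The cost is that of Steps 1 and 2. ∎

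### A.3 A Change of Measure

Both lower bounds use the following lemma, which applies the standard change of measure [10]. Fix a partition $H,C,L$ with $|H|=k-m$ and $|C|=2m$, and a number
$$u\in[8\varepsilon/m,\ 9\varepsilon/m].$$
Note that $u\le0.09$ and $u=\Theta(\varepsilon/k)$. Let $\sigma$ be uniform on $\{-1,1\}^C$.

**Lemma 3.** *Let $\psi$ and $(\psi^\sigma)_\sigma$ be instances. Suppose that under $\psi^\sigma$ the means are at least $1/4$ on $H$, at most $-1/4$ on $L$, and equal to $\sigma_iu/2$ at each $i\in C$. If $\mathbb E_\sigma\mathrm{KL}(\psi_M\|\psi^\sigma_M)\le\kappa$ for every super-arm $M$, then every $(\varepsilon,\delta)$-PAC algorithm satisfies*
$$\Pr_\psi\Big[\tau\le\frac{\log(1/\delta)}{200\kappa}\Big]\le\frac13.$$

*Proof.* We first show that any fixed $M$ fails to be $\varepsilon$-optimal for at least a $1/7$ fraction of the $\sigma$. If $M$ is not of the form $H\cup J$ with $J\subset C$, one exchange gains at least $1/4-u/2>\varepsilon$. Otherwise, match $J$ with $C\setminus J$. Let $Z\sim\mathrm{Bin}(m,1/4)$ count the pairs with sign $-1$ inside $J$ and $+1$ outside. Exchanging these pairs gains $uZ$. Since $Z\le m$ and $\mathbb EZ=m/4$, we have $Z>m/8$ with probability at least $1/7$, and then $uZ>\varepsilon$.

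Let $T=\log(1/\delta)/(200\kappa)$ and suppose that $\Pr_\psi[\tau\le T]>1/3$. Let $p_\sigma$ be the probability under $\psi$ of stopping by time $T$ with an output that is not $\varepsilon$-optimal for $\psi^\sigma$. Then $\mathbb E_\sigma p_\sigma\ge1/21$. Under $\psi^\sigma$, the same event has probability at most $\delta$.

Let $T_M$ count the pulls of $M$ up to time $\min(\tau,T)$. The chain rule, data processing and the inequality $\mathrm{kl}(p,p')\ge p\log(p/(ep'))$ give
$$\sum_M\mathbb E_\psi[T_M]\,\mathrm{KL}(\psi_M\|\psi^\sigma_M)\ge p_\sigma\log\frac{p_\sigma}{e\delta}.$$
The weights $\mathbb E_\psi[T_M]$ do not depend on $\sigma$. The right side is convex in $p_\sigma$ and increasing for $p_\sigma\ge\delta$. Averaging over $\sigma$ and using $\delta\le1/100$, we obtain
$$T\kappa\ge\frac1{21}\log\frac1{21e\delta}>\frac{\log(1/\delta)}{200},$$
a contradiction. ∎

For a super-arm $M$, we will write $\ell=|M\cap C|\le2m$ and $D=\sum_{i\in M\cap C}\sigma_i$. Then
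$$\mathbb E_\sigma D^2=\ell,\qquad\mathbb E_\sigma D^4\le3\ell^2.\tag{2}$$

### A.4 Proof of Theorem 2

**Construction.** One-way functions yield a pseudorandom generator $G:\{0,1\}^n\to\{0,1\}^{3n}$ [7]. By counting, there is a string $\varpi\in\{0,1\}^{3n}$ that is not of the form $G(s)\oplus G(s')$. Following Naor [15], commit to a bit $b$ by $G(s)\oplus b\varpi$ with $s$ uniform. Commit to a string bit by bit, with independent seeds. By the choice of $\varpi$, a commitment determines the committed string. By a hybrid argument, polynomially many independent commitments are indistinguishable from uniform strings, even given the committed values.

Choose $u$ rational with $O(\log n)$ bits, and let $g=u/(2m)$. On the grid $g\mathbb Z$, define the distribution
$$f(x)=c_0^2\max\{1-16x^2,0\}^2,$$
where the normalizing constant satisfies $c_0^2=\Theta(g)$.

Arms in $C$ have reward $0$. An arm $e\in H\cup L\subset[n]$ draws $z_e\sim f$ and a commitment $y_e$ to a fixed-length encoding of $z_e$. Read $y_e$ as an integer in $[0,2^\beta)$, where $\beta$ is the commitment length. The reward is
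$$X(e)=\pm\tfrac13+z_e+g\,y_e2^{-e\beta},$$
with sign $+$ on $H$ and $-$ on $L$. This defines $\phi$, which is efficiently samplable. The last term lies in $[0,g)$ and $g\le0.045$, so the conditions on the means hold.

**Part (a).** Let $L'\subseteq L$ have size $k-m$. Suppose that $X(H)-\widetilde X(H)=X(L')-\widetilde X(L')$ for two possible reward vectors $X,\widetilde X$. Dividing by $g$ shows that a signed sum
$$\sum_{e\in H\cup L'}\pm(y_e-\widetilde y_e)2^{-e\beta}$$
is an integer. If $e$ were the largest index with $y_e\ne\widetilde y_e$, multiplying by $2^{e\beta}$ would show that $2^\beta$ divides $y_e-\widetilde y_e$, which is impossible. So $y_e=\widetilde y_e$, and hence $z_e=\widetilde z_e$, throughout $H\cup L'$.

The supports of $X(H)$ and $X(L')$ therefore form a separating pair. List these pairs for all $L'$. There are at most $K$ of them, and the list contains the pair of every relabeling. Theorem 1 gives (a).

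**Part (b).** Let $\psi$ be obtained from $\phi$ by making each $y_e$ uniform and independent of $z_e$. Let $U$ be the uniform distribution on $g\mathbb Z\cap[-1/2,1/2]$, and put
$$\gamma=mg^2,\qquad\bar f=(1-\gamma)f+\gamma U.$$
Define $\psi^\sigma$ from $\psi$ by drawing each $z_e$ from $\bar f$ and giving $i\in C$ the constant reward $\sigma_iu/2=\sigma_img$. The rewards stay in $[-1,1]$, and the means are as in Lemma 3.

We claim that for $t\in g\mathbb Z$ with $|t|\le1/4$,
$$\mathrm{KL}(f(\cdot+t)\,\|\,\bar f)\le\sum_x\frac{(f(x+t)-\bar f(x))^2}{\bar f(x)}=O\Big(t^2+\frac{t^4}\gamma+\gamma\Big).\tag{3}$$
The sum runs over the $\Theta(1/g)$ points in the support of $U$, which contains the support of $f(\cdot+t)$. Since $\sqrt f$ is $8c_0$-Lipschitz,
$$|f(x+t)-\bar f(x)|\le16c_0|t|\sqrt{f(x)}+64c_0^2t^2+\gamma|f(x)-U(x)|.$$
Also $\bar f\ge f/2$ and $\bar f\ge\gamma U=\Omega(\gamma g)$. The three terms thus contribute $O(t^2)$, $O(t^4/\gamma)$ and $O(\gamma)$ to the sum, which proves (3).

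Fix $M$. Under $\psi^\sigma$, the arms of $M\cap C$ contribute $Dmg$. Distribute this shift equally among $m$ of the at least $k/2$ arms in $M\setminus C$. Each receives a shift $Dg$, with $|Dg|\le u$. Data processing gives
$$\mathrm{KL}(\psi_M\|\psi_M^\sigma)\le m\,\mathrm{KL}(f(\cdot+Dg)\|\bar f)+k\,\mathrm{KL}(f\|\bar f).$$
By (2) and (3), the average over $\sigma$ is $O(k\gamma)=O(\varepsilon^2/k^2)$. Lemma 3 now gives $\Pr_\psi[\tau\le T_0]\le1/3$ for some $T_0=\Theta(k^2\varepsilon^{-2}\log(1/\delta))$, whatever the hint.

Since $T_0$ is polynomial in $n$, a polynomial-size circuit can simulate $\lfloor T_0\rfloor$ rounds of $\mathcal A$ from at most $nT_0$ pairs $(z_e,y_e)$. These pairs are indistinguishable under $\phi$ and $\psi$. Hence $\Pr_\phi[\tau\le T_0]\le1/3+o(1)$, and $T(\mathcal A,\phi)>T_0$ for large $n$. ∎

### A.5 Proof of Theorem 3

We need two lemmas. The first is a Vinogradov-type equidistribution estimate. Put $a=\mathrm{lcm}(1,\dots,15)$.

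**Lemma 4.** *Let $Q$ be a positive multiple of $16$, and for real $\alpha$ let*
$$\lambda(\alpha)=\min\Big\{\frac1{128},\ \frac{Q\|a\alpha\|}{256a}\Big\}.$$
*For every real $y$, at most $Q/16$ integers $\rho\in[0,Q)$ satisfy $\|\alpha\rho+y\|<\lambda(\alpha)$.*

*Proof.* Write $\lambda=\lambda(\alpha)$ and suppose there are more solutions. Two of them lie in the same block of $16$ consecutive integers. So $\gamma:=\|b\alpha\|<2\lambda$ for some $1\le b\le15$. We have $\gamma>0$, since otherwise $\|a\alpha\|=0$ and $\lambda=0$.

On each residue class modulo $b$, the values $\alpha\rho+y$ agree modulo $1$ with a progression of step $\pm\gamma$ that spans a length of at most $Q\gamma/b$. It meets at most $Q\gamma/b+2$ of the intervals $(z-\lambda,z+\lambda)$ with $z\in\mathbb Z$. Each interval contains at most $2\lambda/\gamma+1\le4\lambda/\gamma$ of its points. Summing over the $b$ classes gives
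$$Q/16<4\lambda Q+8b\lambda/\gamma\le Q/32+8b\lambda/\gamma.$$
Thus $\|a\alpha\|\le(a/b)\gamma<256a\lambda/Q$, which contradicts the definition of $\lambda$. ∎

The second lemma turns Fourier decay into a Hellinger bound. We view characters as homomorphisms $\xi$ into $\mathbb R/\mathbb Z$, and write $\widehat f(\xi)=\sum_xf(x)e^{2\pi i\xi(x)}$.

**Lemma 5.** *Let $f$ be a distribution on an abelian group of order $\Gamma$, let $v$ be an element of order $V$, and let $0<\omega<1/2$. Suppose that $|\widehat f(\xi)|\le\Gamma^{-5}$ whenever $\|\xi(v)\|>\omega$. Then, for every integer $s$,*
$$h^2(f,f(\cdot+sv))=O(\omega^2s^2+\omega^2V+\Gamma^{-4}).$$

*Proof.* Since $h^2\le2$, we may assume $\omega^2V\le1$. Delete from the Fourier expansion of $f$ the characters with $\|\xi(v)\|>\omega$. This changes each value by at most $\Gamma^{-5}$ and preserves the total sum. Adding the constant $\Gamma^{-5}$ gives a real function $f_1\ge f$ with $\|f_1-f\|_1=\Gamma^{-4}$.

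On a coset $x_0+\langle v\rangle$, we have $f_1(x_0+xv)=p(x)$ for integers $x$, where
$$p(x)=\sum_{|l|\le\omega V}c_le^{2\pi ilx/V}$$
is a real trigonometric polynomial. Let $\mu$ be the mass of $f_1$ on this coset. Fourier inversion and $f_1\ge0$ give $|c_l|\le\mu/V$. There are at most $V$ terms, so $|p''|\le4\pi^2\omega^2\mu$ on $\mathbb R$. Since $p$ is nonnegative at the integers, linear interpolation gives $p\ge-\frac18\sup|p''|\ge-5\omega^2\mu$ everywhere.

Let $f_2$ be obtained from $f_1$ by adding $5\omega^2\mu$ on each coset. Then
$$\|f_2-f\|_1\le\Gamma^{-4}+10\omega^2V,\qquad\|f_2\|_1\le12.$$
By the Fejér–Riesz theorem, $p+5\omega^2\mu=|F|^2$, where $F$ has frequencies $l/V\in[0,\omega]$. Parseval's identity on $\mathbb Z_V$ yields
$$\sum_x\big(|F(x+s)|-|F(x)|\big)^2\le\sum_x|F(x+s)-F(x)|^2\le(2\pi\omega s)^2\sum_x|F(x)|^2.$$
Summing over cosets gives $h^2(f_2,f_2(\cdot+sv))=O(\omega^2s^2)$. The claim follows from the triangle inequality and $h^2(f,f_2)\le\|f-f_2\|_1$. ∎

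We now prove Theorem 3.

**Parameters.** Let $Q$ be the smallest power of two that is at least $ak^3/\varepsilon^2$. Choose $u\in[8\varepsilon/m,9\varepsilon/m]$ of the form $u=as/Q$ with $s$ an integer. This is possible because $a/Q\le\varepsilon/m$. Note that $k/Q\le u^2$.

Let $r=\lceil\sqrt N\rceil$ and $q=2^{\lceil\log_2r\rceil^3}$, and let $d$ be the smallest integer with $q^d\ge2^N(2k+1)^{2N}$. Define $\beta$ by $2^\beta=Qq^d$. Since $\log q=\Theta(\log^3k)$ and $\log Q=O(\log k)$, we have $d=O(N/\log^2k)$ and $\beta=\Theta(N\log k)$.

Each $\beta$-bit scale has a unique expansion
$$w_j=\frac1Q\Big(\rho_j+\sum_{l=1}^d\mathbf t_j(l)q^{-l}\Big),\qquad\rho_j\in\{0,\dots,Q-1\},\quad\mathbf t_j\in\{0,\dots,q-1\}^d.\tag{4}$$

**Part (a).** If the supports of $X(H)$ and $X(L)$ are not separating, then $\langle z,w\rangle=0$ for a nonzero integer vector $z\in[-k,k]^{2N}$. Each such equation has probability at most $2^{-\beta}$. So $\phi^w$ is separated except with probability at most $2^{-N}$.

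List the pairs of all separated instances $\phi^w$. Then $\log|\mathcal L|=O(N\beta)=O(N^2\log k)$. Since $L_0=L$, the labeling does not matter. Theorem 1 gives (a).

**Pseudorandom scales.** For (b), we switch to a lossy distribution, following an idea from [16, 1]. The base-$q$ view of subset sums also appears in [13]. Keep the $\rho_j$ uniform in (4), but take
$$\mathbf t_j=\mathbf{As}_j+\mathbf e_j\bmod q,$$
with a common matrix $\mathbf A$ and independent LWE secrets and errors. By a hybrid argument over $j$, and because $n=\mathrm{poly}(r)$, this *pseudorandom* $w$ is indistinguishable from a uniform one.

Define
$$g_j=\big(\mathbf s_j,\ \mathbf e_j,\ \lfloor2k\mathbf t_j/q\rfloor\big)\in G:=\mathbb Z_q^r\times\mathbb Z_{9k^2}^d\times\mathbb Z_{9k^2}^d.$$
For nonnegative integers $z_j$ with $\sum_jz_j\le k$, the element $\sum_jz_jg_j$ determines the integer vector $\mathbf t=\sum_jz_j\mathbf t_j$, for the following reasons.

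- The entries of $\sum_jz_j\mathbf e_j$ lie in $[-4k^2,4k^2]$, so they are determined by their residues. Together with the first component, they determine $\mathbf t\bmod q$.
- The entries of $\mathbf c=\sum_jz_j\lfloor2k\mathbf t_j/q\rfloor$ lie in $[0,2k^2)$, so they are also determined. Since $0\le\mathbf t-q\mathbf c/(2k)\le q/2$ entrywise, $\mathbf c$ and $\mathbf t\bmod q$ determine $\mathbf t$.

Put $V=2kQ$, $\mathbb G=\mathbb Z_{aV}\times G$ and $\Gamma=|\mathbb G|$. Then
$$\log\Gamma=O(\log k+r\log q+d\log k)=O(N/\log k).\tag{5}$$
The element $v=(a,0)$ has order $V$. For a super-arm $M$, let $f_M$ be the law of
$$Y=\sum_{e\in M\setminus C}b_e\,(\rho_{j(e)},g_{j(e)})\in\mathbb G.$$
The first coordinate does not wrap around, even after adding $as=uQ$. By (4) and the preceding paragraph, there is a function $\Phi$ on $\mathbb G$, depending on $M$ and the scales, with
$$\Phi(Y)=X(M),\qquad\Phi(Y+sv)=X(M)+u.\tag{6}$$

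**Smoothness of all super-arms.** Condition on $\mathbf A$ and the $g_j$. A character of $\mathbb G$ has the form $\xi(x,g)=\alpha x+\xi_0(g)$. Call an index $j$ *bad* for $\xi$ if $\|\alpha\rho_j+\xi_0(g_j)\|<\lambda(\alpha)$.

By Lemma 4, the $2N$ indices are bad independently, each with probability at most $1/16$. By Hoeffding's inequality, more than $N/6$ are bad with probability at most $e^{-N/576}$. By (5), $\Gamma e^{-N/576}=o(1)$. So with probability $1-o(1)$, every character has at most $N/6$ bad indices. Fix scales with this property.

Each group has at most $2k/N$ arms. For every $M$ and $\xi$, at least $k/2-k/3=k/6$ arms of $M\setminus C$ therefore belong to groups that are not bad. Since $|\cos\pi x|\le e^{-\pi^2\|x\|^2/2}$,
$$|\widehat f_M(\xi)|=\prod_{e\in M\setminus C}\big|\cos\pi\big(\alpha\rho_{j(e)}+\xi_0(g_{j(e)})\big)\big|\le e^{-k\lambda(\alpha)^2/2}.$$

Let $\lambda_0=\sqrt{10\log\Gamma/k}$, which is $o(1)$ by (5), and let $\omega=256a\lambda_0/Q$. For large $n$, if $\|\xi(v)\|=\|a\alpha\|>\omega$, then $\lambda(\alpha)\ge\lambda_0$ and so $|\widehat f_M(\xi)|\le\Gamma^{-5}$. Thus Lemma 5 applies. Its three terms satisfy
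$$\omega^2s^2=O(\lambda_0^2u^2),\qquad\omega^2V=O(\lambda_0^2k/Q)=O(\lambda_0^2u^2),\qquad\Gamma^{-4}\le1/Q\le\lambda_0^2u^2.$$
By (5), (6) and data processing, every $M$ satisfies
$$h_M^2:=h^2\big(X(M),X(M)+u\big)=O\Big(\frac{Nu^2}{k\log k}\Big).\tag{7}$$

**Alternative instances.** Let $\psi=\phi^w$ for these scales. Let $\psi^\sigma$ give arm $i\in C$ the reward $\sigma_iub_i$, where $b_i$ is a fair bit, and leave the other arms unchanged. The means are as in Lemma 3.

Fix $M$, with $\ell$ and $D$ as in (2). If $\ell=0$, then $\psi_M^\sigma=\psi_M$. Otherwise $\psi_M^\sigma$ is $\psi_M$ shifted by the independent amount $u\zeta$, where $\zeta=\sum_{i\in M\cap C}\sigma_ib_i$. By convexity of $h^2$, and by the triangle inequality and translation invariance of $h$,
$$h^2(\psi_M,\psi_M^\sigma)\le\mathbb E_b[\zeta^2]\,h_M^2=\tfrac14(\ell+D^2)h_M^2.$$
Moreover, $\psi_M^\sigma\ge\pi_0\psi_M$, where
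$$\pi_0=\Pr[\zeta=0]=2^{-\ell}\binom{\ell}{(\ell-D)/2}\ge\frac{e^{-D^2/\ell}}{\ell+1}.$$
The last step uses the standard bounds $2^{-\ell}\binom\ell j\ge e^{-\ell\,\mathrm{kl}(j/\ell,1/2)}/(\ell+1)$ and $\mathrm{kl}(x,1/2)\le(2x-1)^2$. Combining (1), (2) and (7) gives
$$\mathbb E_\sigma\mathrm{KL}(\psi_M\|\psi_M^\sigma)\le\frac{h_M^2}{4}\,\mathbb E_\sigma\Big[\Big(2+\log(\ell+1)+\frac{D^2}{\ell}\Big)(\ell+D^2)\Big]=O(h_M^2\,k\log k)=O\Big(\frac{N\varepsilon^2}{k^2}\Big).$$

**Return to uniform scales.** By Lemma 3, there is $T_0=\Theta(k^2N^{-1}\varepsilon^{-2}\log(1/\delta))$ with the following property. With probability $1-o(1)$ over pseudorandom $w$, algorithm $\mathcal A$ with hint $w$ stops on $\phi^w$ by time $T_0$ with probability at most $1/3$.

Consider the test that, given $w$, simulates $n$ independent such runs and accepts if more than $5n/12$ of them stop by time $T_0$. It runs in polynomial time and accepts pseudorandom $w$ with probability $o(1)$. By LWE, it also accepts uniform $w$ with probability $o(1)$. On the other hand, Hoeffding's inequality shows that it accepts every $w$ with $T(\mathcal A,\phi^w)\le T_0$ with probability $1-o(1)$. Such $w$ therefore form an $o(1)$ fraction, which proves (b). ∎

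### A.6 Proof of Theorem 4

The running time is polynomial by Lemma 1. With probability at least $1-\delta$, all calls to $\mathtt{Diff}$ and $\mathtt{Top}$ succeed. Each removed arm is then strictly worse than $k$ other arms. So $S$ always contains every optimal super-arm, and the output is $\varepsilon$-optimal.

**Cost of the algorithm.** Let $\theta_{(k)}$ be the $k$-th largest mean, and put
$$I_\ell=\{e:\theta(e)\ge\theta_{(k)}-2^{-\ell}\},\qquad n_\ell=|I_\ell|.$$
Since the means lie in $[-1/2,1/2]$, we have $I_0=[n]$. In phase $\ell$, the $k$-th largest estimate is at least the smallest estimate within an optimal super-arm. Every survivor of that phase therefore lies in $I_\ell$. In particular, the algorithm continues beyond phase $\ell$ only if $n_\ell>k$. Define
$$W=\max\{2^\ell n_\ell/k:\ 0\le\ell\le\ell_0,\ n_\ell>k\}.$$
As $\delta\le\varepsilon/K$, all logarithmic factors from Lemma 1 are $O(\log(1/\delta))$. If phase $\ell+1$ is executed, it costs $O(n_\ell4^\ell\log(1/\delta))=O(Wk2^\ell\log(1/\delta))$. If Step 3 is executed, it costs $O(n_{\ell_0}k\varepsilon^{-2}\log(1/\delta))$. The total is
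$$O\big(Wk^2\varepsilon^{-1}\log(1/\delta)\big).\tag{8}$$

**Cost of any algorithm.** Fix $\ell\le\ell_0$ with $n_\ell>k$, and a PAC algorithm with $T=T(\mathcal A,\phi)<\infty$. Suppose that $\tau\le T$. At least $n_\ell-k$ arms of $I_\ell$ lie outside the output, so one of them took part in at most
$$\min\{1,k/(n_\ell-k)\}\,T\le2kT/n_\ell$$
pulls. Hence there is a fixed $e\in I_\ell$ for which the following event $\mathcal E$ has probability at least $1/(2n)$ under $\phi$: the algorithm stops, omits $e$ from its output, and includes $e$ in at most $2kT/n_\ell$ pulls.

Let $\phi'$ replace each draw of arm $e$ by the value $1$, independently with probability
$$p=\frac{\max\{\theta_{(k)}+2\varepsilon-\theta(e),\,0\}}{1-\theta(e)}.$$
Under $\phi'$, arm $e$ has mean at least $\theta_{(k)}+2\varepsilon$. Every super-arm that omits $e$ contains an arm of mean at most $\theta_{(k)}$, so it is not $\varepsilon$-optimal.

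The bounds on the means and $2^{-\ell}\ge\varepsilon/2$ give $p\le10\cdot2^{-\ell}$ and $p\le0.7$. In particular, $1-p\ge e^{-2p}$. Couple the runs on $\phi$ and $\phi'$, and require that the first $\lfloor2kT/n_\ell\rfloor$ draws of $e$ are not replaced. This gives
$$\delta\ge\Pr_{\phi'}[\mathcal E]\ge\frac{(1-p)^{2kT/n_\ell}}{2n}\ge\frac1{2n}\exp\Big(-\frac{40kT}{2^\ell n_\ell}\Big).$$
Since $\delta\le\varepsilon/K\le1/(4n^2)$, it follows that $T\ge2^\ell n_\ell\log(1/\delta)/(80k)$. Maximizing over $\ell$ yields $T^*(\phi)\ge W\log(1/\delta)/80$. Together with (8), this proves the theorem. ∎
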